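# How Greedy Can a Polynomial Network Simplex Algorithm Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaling network simplex algorithm of Ahuja and Orlin may enter any arc whose violation of the optimality conditions reaches a threshold. We ask whether such freedom can be used to make the number of pivots polynomial. Say that a pivot rule has *ratio* $\beta$ if it always enters an arc whose violation is at least $1/\beta$ times the largest one. For $1\le\beta\le n/24$, we construct a planar network with $n$ nodes, and an initial basis, from which every rule of ratio $\beta$ performs at least $2^{n/(24\beta)}$ pivots. With costs of magnitude at most 4, the same construction forces every execution of the scaling algorithm to perform $2^{\Omega(n)}$ pivots. If $D$ is the number of arcs in a longest cycle, then no polynomial rule has ratio $o(D)$, whereas a version of Orlin's premultiplier algorithm has ratio $2D$. The best ratio is therefore $\Theta(D)$. As a function of $n$ alone, it lies between $\Omega(n/\log n)$ and $2n$. Finally, we consider scaling phases in which no violation can fall within a factor $\beta$ below the threshold. With $m\ge\beta$ arcs and data of polynomially many bits, some execution of such a phase takes $2^{O((m/\beta)\log m)}$ pivots, and $2^{\Omega(m/\beta)}$ pivots can be necessary.

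**Subject Classification.** Networks/Graphs: worst-case analysis of simplex pivot rules.

**Keywords:** Minimum cost flow problem, Network simplex algorithm, Scaling, Dantzig's rule, Lower bounds.

---

In this paper, we study how closely a polynomial primal simplex algorithm for the minimum cost flow problem can follow Dantzig's rule, which enters an arc of maximum violation.

Our networks are connected, have $n$ nodes and $m$ arcs, and have integer data. Capacities lie between 1 and $U$, and costs have magnitude at most $C\ge1$. We write $D$ for the largest number of arcs in a simple cycle, with directions ignored. A pivot rule has *ratio* $\beta$ if the violation of each entering arc is at least $1/\beta$ times the current maximum violation. It is *polynomial* if its number of pivots, from every strongly feasible initial basis, is bounded by a polynomial in the input length. A rule may use memory, randomization and unlimited computation.

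The question comes from the scaling pivot rule of Ahuja and Orlin [1988]. Their rule starts with $\Delta=2^{\lceil\log C\rceil}$, enters any arc of violation at least $\Delta/2$, and halves $\Delta$ when no such arc remains. They bound the number of pivots by $O(nmU\log C)$, and they stress the freedom left in choosing the entering arc and the scale factor. They also remark that the algorithm is exponential in the worst case. That remark concerns its worst executions, and Dantzig's rule is one of its executions. It leaves open whether a careful use of the freedom could remove the factor $U$.

Earlier work on networks treats the two extremes. Zadeh [1973] showed that Dantzig's rule can take exponentially many pivots, and Disser and Skutella [2018] gave a simpler recursive example. These analyses follow an arc of exactly maximum violation. When any violated arc may enter, Tarjan [1991] obtained a subexponential bound and Orlin [1997] a polynomial one.

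Lower bounds for whole classes of rules are known for more general linear programs. Disser and Mosis [2023] treat combinations of three classical rules. Black [2024] treats all shadow rules, and steepest edge rules in every norm. Disser, Loho, Maat and Mosis [2026] treat deterministic memoryless rules based on rankings of the improving variables. These results do not concern minimum cost flows, and we know of no earlier bound on the ratio that a polynomial network rule must have.

We prove the following. Each lower bound starts from a specified non-degenerate basis.

1. On a planar family with $C=4$, every execution of the scaling algorithm performs $2^{\Omega(n)}$ pivots, and at least $2U/5$ pivots (Theorem 2).
2. Every rule of ratio $\beta\le n/24$ can be forced to perform $2^{n/(24\beta)}$ pivots, and no rule of ratio $o(D)$ is polynomial (Theorem 3). Orlin's algorithm attains ratio $2D$ (Theorem 4).
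3. Our examples have a gap of a factor $\beta$ between large and small violations. For scaling phases with such a gap and data of polynomially many bits, the exponent $m/\beta$ is best possible up to a factor $O(\log m)$ (Theorem 5).

As in the examples of Zadeh and of Disser and Skutella, each level of our network alternately fills and empties the level inside it. The new ingredient is a series of pairs of parallel arcs in which the dearer arc of each pair is used first. Each pair has violation only 1, so a greedy rule may not repair it. The whole series, however, acts as an arc with a markedly concave cost. We use these concave costs to keep one slow cycle very profitable while every shortcut remains unprofitable.

## 1. Background

The problem is to minimize $\sum c_ex_e$ over flows that meet given supplies and satisfy $0\le x_e\le u_e$. Parallel arcs are allowed. Logarithms are to base 2.

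An arc is *free* if its flow lies strictly between its bounds. Given potentials $\pi$, the *reduced cost* of $e=(i,j)$ is $c^\pi_e=c_e-\pi(i)+\pi(j)$. Potentials *fit* a flow if every free arc has reduced cost zero. The *violation* of an arc is $\max(0,-c^\pi_e)$ at its lower bound and $\max(0,c^\pi_e)$ at its upper bound. The *tension* from $i$ to $j$ is $\pi(i)-\pi(j)$.

A *basis* consists of a spanning tree and a choice of bound for each other arc. Violations at a basis are computed from potentials that give the tree arcs reduced cost zero. A pivot sends flow around the cycle that the entering arc forms with the tree. It lowers the objective by the amount sent times the violation.

Sections 3 and 4 use the following standard perturbation (Cunningham [1976], Orlin [1985]; see Section 1.3 of Ahuja and Orlin [1988]). Add $1/n$ to the supply of each node except node 1, and subtract $(n-1)/n$ at node 1. The feasible bases of the perturbed problem are exactly the strongly feasible bases of the original problem. In each of them all tree arcs are free and all flows are multiples of $1/n$. The leaving arc is therefore unique, and violations are unchanged.

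## 2. Networks with a Forced Pivot Sequence

Fix integers $h\ge2$ and $r\ge2$, and let $w=2h+1$. In this section some arcs have lower bound $-1$. Adding 1 to their flows and bounds, and adjusting the supplies, restores the standard form without changing any pivot.

### 2.1 Tracks

A *track* of integer length $F\ge4w$ consists of a network with terminals $s$ and $t$, a set $Q$ of integers in $[0,F]$ called *breakpoints*, and a continuous family $x(f)$, $0\le f\le F$. Here $x(f)$ is a feasible flow of value $f$ from $s$ to $t$, and $x(0)=0$. We require the following for all potentials that fit $x(f)$, where $\tau$ is the tension from $s$ to $t$.

**T1.** If $f\notin Q$, then the free arcs form a spanning tree, $|\tau|\le h$, and no violation exceeds 1.

**T2.** If $f\in Q$, then the trees just before and just after $f$ each consist of the free arcs at $f$ and one more arc, denoted $e^-$ and $e^+$ respectively. If $|\tau|\le2h$, then no arc other than $e^-$ and $e^+$ has violation above 1.

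**T3.** If $f<2w$ or $f>F-2w$, then $f\notin Q$ and $\tau=0$.

We *close* a track by adding a return arc $(t,s)$ with cost $-2h$ and bounds $[0,F]$. The initial basis of the resulting circulation problem is the tree of free arcs of the zero flow.

**Lemma 1.** *A closed track has a sequence of $|Q|+1$ pivots from its initial basis with the following properties. Before each pivot, the entering arc has violation at least $h$ and every other arc has violation at most 1. All the bases are non-degenerate and all leaving arcs are unique. After the last pivot, no violation exceeds 1.*

**Proof.** By T1 and continuity, the tree of free arcs is constant on each interval that contains no breakpoint. On such an interval, $x(f)$ changes by sending flow along the tree path from $s$ to $t$. The cost of this path is $\tau\le h$.

Initially $\tau=0$, so the return arc has violation $2h$, and T1 bounds the other violations. Entering the return arc moves the flow along $x(f)$ to the first breakpoint, or to $F$ if there is none.

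Suppose a pivot has brought the flow to a breakpoint. By T2, $e^-$ is the only blocking arc. The new tree consists of the free arcs of the track and the return arc, so $\tau=2h$. Hence all arcs other than $e^\pm$ have violation at most 1. The arc $e^-$ is not violated, since entering it would undo the last pivot.

The flow on $e^+$ changes just after the breakpoint, so $e^+$ lies on the next tree path from $s$ to $t$. Its basis cycle is this path together with the return arc, and has cost at most $h-2h$. Thus $e^+$ has violation at least $h$, and entering it continues along $x(f)$.

The last pivot reaches $f=F$, where only the return arc blocks. There $\tau=0$, so the return arc is not violated, and T1 applies to the other arcs. ■

### 2.2 Ramps and Switches

A *ramp* with integer center $g_0>h$ is a series of $2h$ pairs of parallel arcs, indexed by $i\in\{\pm1,\dots,\pm h\}$. The first arc of pair $i$ has bounds $[-1,g_0+i]$. The second has bounds $[0,F+1]$, where $F$ is the length of the track being built. Their costs are 1 and 0 if $i<0$, and 0 and $-1$ if $i>0$. When the ramp carries $g\in[0,F]$ units, we put $\min(g,g_0+i)$ units on the first arc and the rest on the second.

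**Observation 1.** If $g\ne g_0+i$, then exactly one arc of pair $i$ is free, and the other has violation 1 under fitting potentials. At $g=g_0+i$ neither is free; the first is free just before and the second just after. If every pair has a free arc, the tension along the ramp is
$$h-|\{i: g_0+i<g\}|.$$
Thus the tension falls from $h$ to 0 before the center, and from 0 to $-h$ after it.

A *switch* carries $f\in[0,F]$ units from an input $y$ to two outputs $y_0$ and $y_1$. Let $J=2r-1$. The switch is specified by integers $0=\theta_0<\theta_1<\dots<\theta_J=F$, with consecutive differences at least $w$. It has nodes $v_0,\dots,v_J$, connected as follows.

* For $1\le j\le J$, *link* $j$ is an arc of cost 0 between $v_{j-1}$ and $v_j$, directed from the odd index to the even one. Its bounds are $[0,\theta_j-\theta_{j-1}]$, except that link 1 has lower bound $-1$ and the upper bound of link $J$ is larger by 1. Its flow is
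$$\min\{\max(f-\theta_{j-1},0),\ \theta_j-\theta_{j-1}\}.$$
* For $0\le j\le J$, *leg* $j$ runs from $y$ to $v_j$ if $j$ is odd, and from $v_j$ to $y_{(j/2)\bmod2}$ if $j$ is even. It carries the total flow of the links at $v_j$. For $0<j<J$ it is a ramp with center $\theta_j-\theta_{j-1}$. Legs 0 and $J$ are single arcs with bounds $[-1,F+1]$ and costs $-h$ and $h$ respectively.

Between $\theta_{j-1}$ and $\theta_j$, additional flow passes through link $j$ to an output that we call *current*. The current output is $y_0$ at first, and it changes at $\theta_1,\theta_3,\dots,\theta_{J-2}$.

For $0<j<J$, call $[\theta_j-h,\theta_j+h]$ *window* $j$. The windows are disjoint. Leg $j$ has tension $h$ before its window and $-h$ after it.

**Observation 2.** Unless $f$ is an integer in a window, every leg contains a spanning path of free arcs and exactly one link is free. The free arcs then form two trees that span the switch, one containing each output, and $y$ belongs to the tree of the current output. At an integer in a window, exactly one arc $e^-$ ceases to be free and one arc $e^+$ is about to become free. They are links $j$ and $j+1$ if $f=\theta_j$, and the two arcs of a pair otherwise.

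**Lemma 2.** *Take potentials that fit the flow in a switch, and let $\tau_0,\tau_1$ be the tensions from $y$ to $y_0,y_1$.*

*(a) Suppose $f$ lies in no window. Then the tension to the current output is zero. If $|\tau_0|,|\tau_1|\le2h$, then no violation exceeds 1.*

*(b) Suppose $f$ lies in a window and $\tau_0=\tau_1=\tau$. If $f$ is not an integer, then $|\tau|\le h$. If $|\tau|\le2h$, then no violation exceeds 1, except possibly those of $e^\pm$ when $f$ is an integer.*

**Proof.** Observation 1 covers the violations in the legs. Let $\sigma_i$ be the tension along leg $i$. The reduced cost of link $i$ is
$$\sigma_{i-1}+\sigma_i-\tau_{\lfloor i/2\rfloor\bmod2}.\tag{1}$$

(a) Let link $j$ be the free link. Then $\sigma_i=-h$ for $i<j$ and $\sigma_i=h$ for $i\ge j$. Since (1) vanishes for $i=j$, the tension to the current output is zero. Earlier links are at their upper bounds and have $\sigma_{i-1}+\sigma_i=-2h$. Later links are at their lower bounds and have $\sigma_{i-1}+\sigma_i=2h$. By (1), none is violated.

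(b) Let $f$ lie in window $j$. Then $\sigma_i=-h$ for $i<j$ and $\sigma_i=h$ for $i>j$. The argument of (a) applies to all links other than $j$ and $j+1$, which settles the case $f=\theta_j$.

By (1), the reduced cost of link $j+1$ exceeds that of link $j$ by $2h$. If $f<\theta_j$, then link $j$ is free, and link $j+1$ is at its lower bound with reduced cost $2h$. If $f>\theta_j$, then link $j+1$ is free, and link $j$ is at its upper bound with reduced cost $-2h$. Neither is violated.

Finally, let $f$ be non-integral. If $f<\theta_j$, then $\tau=\sigma_j-h$ with $0\le\sigma_j\le h$. If $f>\theta_j$, then $\tau=\sigma_j+h$ with $-h\le\sigma_j\le0$. In both cases $|\tau|\le h$. ■

Reversing all arcs and negating the potentials preserves reduced costs. Observation 2 and Lemma 2 therefore also hold for a *reversed switch*, which carries flow from $y_0$ and $y_1$ to $y$, with tensions measured towards $y$.

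### 2.3 The Recursive Construction

Suppose we have an *inner* track with terminals $s',t'$, length $F'$ and breakpoints $Q'$. Define
$$\alpha_i=iF'+2w(i-1)\quad(1\le i\le r),\qquad F=\alpha_r.$$
Add new terminals $s,t$ and two switches:

* an *entrance* switch with $(y,y_0,y_1)=(s,s',t')$ and $\theta_{2i-1}=\alpha_i$, $\theta_{2i}=\alpha_i+w$ for $1\le i<r$;
* a reversed *exit* switch with $(y,y_0,y_1)=(t,t',s')$ and $\theta_{2i-1}=\alpha_i+2w$, $\theta_{2i}=\alpha_i+3w$ for $1\le i<r$.

Both switches carry $f$ units. Flow conservation determines a value $g(f)$ for the inner track, and we give that track its prescribed flow of value $g(f)$.

Call $[\alpha_i-F',\alpha_i]$ *round* $i$. In odd rounds, additional flow arrives at $s'$ and leaves from $t'$, so $g$ rises from 0 to $F'$. In even rounds the terminals exchange roles and $g$ falls from $F'$ to 0. Between rounds, flow arrives at and leaves from the same terminal, and $g$ is constant.

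Let $Q$ consist of the integers in the windows of the two switches, and of the values $f$ with $g(f)\in Q'$.

**Lemma 3.** *The new network is a track, and $|Q|=r|Q'|+4w(r-1)$.*

**Proof.** The $4(r-1)$ windows are pairwise disjoint, and each contains $w$ integers. They lie in the intervals $[\alpha_i-h,\alpha_i+3w+h]$, $i<r$. On these intervals $g$ is within $w+h<2w$ of 0 or $F'$. By T3, it follows there that $g\notin Q'$ and that the inner tension $\tau'$ is zero. Each value in $Q'$ is taken once in each round, which gives the count.

By Observation 2, the free arcs form a spanning tree when $f\notin Q$. At $f\in Q$, exactly one of the three parts of the network exchanges an arc, as T2 requires. In even rounds, the inner arcs $e^-$ and $e^+$ exchange names. It remains to check tensions and violations.

Suppose $f$ lies in no window. By Lemma 2(a), each switch has zero tension to its current inner terminal. Its tension to the other inner terminal is therefore $\pm\tau'$. Moreover $|\tau|=|\tau'|$, both being zero between rounds. If $g\notin Q'$, then $|\tau'|\le h$ by T1. If $g\in Q'$, then the hypothesis of T2 gives $|\tau'|\le2h$. In either case Lemma 2(a) bounds the violations in the switches, and T1 or T2 bounds those in the inner track.

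Suppose $f$ lies in a window of one switch. Then $\tau'=0$, and the other switch has zero tension to both inner terminals. Neither that switch nor the inner track has a violation above 1. Both tensions of the first switch equal $\tau$, and Lemma 2(b) gives the remaining assertions of T1 and T2.

Finally, $F'\ge4w$ implies that the values $f<2w$ and $f>F-2w$ lie in the first or last round and in no window. For these values $g$ is less than $2w$ from 0 or $F'$, so T3 is inherited. ■

### 2.4 Complexity Analysis

A single arc with cost 0 and bounds $[-1,4w+1]$ is a track of length $4w$ with no breakpoints. Apply Lemma 3 to it $k\ge1$ times and close the result. Call this network $G(h,r,k)$. The recurrences give
$$|Q|=4w(r^k-1),\qquad F=6wr^k-2w.$$
In standard form, $C=2h$ and $U=F+2$. Since $r^k\ge2$, we have $|Q|+1\ge2U/5$.

Each switch adds $4h(r-1)+3$ nodes and $8h(r-1)+2r+1$ arcs. When $r=2$, a switch can be drawn without crossings inside a triangle with corners $y,y_0,y_1$. Placing the two switches on opposite sides of the inner track keeps the new terminals on the outer face. Thus $G(h,2,k)$ is planar.

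Consider a simple cycle that is not a pair of parallel arcs. If it enters a leg, it traverses the whole leg, using at most $2h$ arcs. Every leg ends at one of the $2k+2$ terminals, so the cycle uses at most $4k+4$ legs. Outside the legs, the network has only $2k(2r-1)+2\le4rk$ arcs. Together with Lemma 1, this proves our main construction.

**Theorem 1.** *For integers $h,r\ge2$ and $k\ge1$, the network $G(h,r,k)$ has*
$$n=(8h(r-1)+6)k+2,\qquad m\le3n,\qquad C=2h,\qquad D\le8h(k+1)+4rk.$$
*It is planar if $r=2$. From its initial basis there is a sequence of $(8h+4)(r^k-1)+1\ge2U/5$ non-degenerate pivots with unique leaving arcs, in which each entering arc has violation at least $h$ while every other arc has violation at most 1.* ■

Take $h=r=2$. The scaling algorithm starts with $\Delta=4$, so its first phase admits exactly the arcs of violation at least 2. It has no choice at any pivot of this phase.

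**Theorem 2.** *On the planar network $G(2,2,k)$, which has $22k+2$ nodes and $C=4$, every execution of the scaling network simplex algorithm from the initial basis performs $20\cdot2^k-19\ge2U/5$ pivots in its first phase.* ■

No other constant scale factor $\rho\ge2$ helps, and neither does another starting value $\Delta\ge C$. Take $h=\lceil\rho\rceil$ and $r=2$. The first threshold $\Delta/\rho$ exceeds 1, and the last threshold that exceeds 1 is at most $h$. The whole sequence of Theorem 1 is therefore performed.

A rule of ratio $\beta<h$ must also follow this sequence. We use this fact in two ways.

First, given $n\ge24\beta$, take $h=\lfloor\beta\rfloor+1$, $r=2$ and $k=\lfloor n/(24\beta)\rfloor$. The network has at most $24\beta k$ nodes, and pendant free arcs bring the number up to $n$. The sequence has at least $2^{k+1}$ pivots, and each number in the input has $O(n)$ bits.

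Second, fix $k$, take $r=h$, and let $h$ grow. Then $D\le20hk$, so a ratio that is $o(D)$ is eventually less than $h$. The input length is $O(h^2\log h)$, while the sequence has at least $h^k$ pivots. Since $k$ is arbitrary, no polynomial bounds the number of pivots.

**Theorem 3.** *(a) For $1\le\beta\le n/24$, there are a planar network with $n$ nodes and an initial basis from which every rule of ratio $\beta$ performs at least $2^{n/(24\beta)}$ pivots. A polynomial rule has worst-case ratio $\Omega(n/\log n)$ on networks with $n$ nodes.*

*(b) No polynomial rule has a ratio bounded by a function of $D$ that is $o(D)$.* ■

**Remark.** Parallel arcs are not essential. Put a zero-cost arc with wider bounds in series with the second arc of each pair. The new arcs are always free, the pivots are unchanged, and $n$ and $D$ at most double.

## 3. A Polynomial Rule of Ratio $2D$

The algorithm in this section is the scaling premultiplier algorithm of Orlin [1997], simplified for non-degenerate problems. Its analysis follows Orlin's and uses a price bound in the style of Goldberg and Tarjan [1990]. We include the proof in order to read off the ratio, and because Section 4 needs a further property of the algorithm. We work with the perturbed problem.

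An arc $e=(i,j)$ gives a *residual arc* $(i,j)$ of cost $c_e$ if its flow can rise, and a residual arc $(j,i)$ of cost $-c_e$ if its flow can fall. Tree arcs give both. Besides the basis, the algorithm keeps a root, a number $\varepsilon$, and prices $p$ that satisfy two invariants.

**I1.** Every residual arc has $c^p\ge-\varepsilon$.

**I2.** Every residual tree arc that points towards the root has $c^p\le0$.

Violations still refer to the potentials of the basis. The algorithm stops as soon as no arc is violated.

```
algorithm PREMULTIPLIER;
begin
  p := potentials of the initial basis;  ε := nC;  choose any root;
  repeat                                              {one phase}
    unmark all nodes;
    while some node is unmarked do
    begin
      S := nodes joined to the root by tree arcs with c^p = 0;
      if a nonbasic residual arc (i,j) has i in S and c^p ≤ -ε/2 then
        enter it, and move the root to the tail of the
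          residual arc that the pivot saturates
      else begin
        mark all nodes of S;
        if some node is unmarked then
          raise p uniformly on S until a tree arc leaving S has c^p = 0
            or a nonbasic residual arc leaving S has c^p = -ε/2;
      end;
    end;
    ε := ε/2;
  until stopped;
end;
```

**Lemma 4.** *The algorithm maintains I1 and I2. Every entering arc has violation at least $\varepsilon/2$, and a phase has at most $8nm$ pivots.*

**Proof.** The invariants hold initially. Suppose $(i,j)$ enters. Since $i\in S$, I2 also holds with $i$ as the root. The tree path from $j$ to $i$ then has $c^p\le0$ on every arc, so the cycle has cost at most $-\varepsilon/2$. If the residual arc $(a,b)$ is saturated, the rest of the cycle is a path from $b$ to $a$ with $c^p\le0$ on every arc. Hence I2 holds with root $a$. The only new residual arc is the reverse of $(i,j)$, which has $c^p>0$.

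The stopping rule for a price increase preserves I1 and I2. When a node is marked, all residual arcs leaving it have $c^p\ge-\varepsilon/2$. Later pivots and price increases preserve this inequality, so I1 survives the halving of $\varepsilon$.

Let $d(i)$ be the increase of $p(i)$ since the phase began, and let $X$ be a nonempty proper set of nodes. We claim that some residual arc $(i,j)$ leaving $X$ has a reverse that was residual when the phase began. If the flow has changed on some arc of the cut, then by conservation it has changed in the direction into $X$ on some arc, and this arc serves. Otherwise any arc of the cut that was basic when the phase began serves.

Applying I1 at both times gives $d(i)-d(j)\le2\varepsilon$. Consecutive values of $d$ in sorted order therefore differ by at most $2\varepsilon$. After each price increase some node is unmarked and has $d=0$. Hence $d\le2(n-1)\varepsilon$ throughout the phase.

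When an arc becomes nonbasic, its residual arc has $c^p\ge0$. Before it enters again, the price of one of its ends must rise by $\varepsilon/2$. Each arc thus enters at most $8(n-1)+1$ times in the phase. ■

Each price increase enlarges $S$ or is followed by a pivot, so a phase takes polynomial time. By I1, no violation exceeds $D\varepsilon$. Violations are integers, so there are no pivots once $\varepsilon<1/n$. The total number of pivots is at most
$$P=8nm\log(2n^2C).$$
Comparing $D\varepsilon$ with $\varepsilon/2$ gives the counterpart of Theorem 3(b).

**Theorem 4.** *From any strongly feasible basis, the premultiplier algorithm has ratio $2D$ and performs $O(nm\log(nC))$ pivots.* ■

**Observation 3.** An arc of the initial tree has $c^p=0$ until it first leaves the tree, because $S$ always contains both of its ends or neither.

## 4. Scaling Phases with a Gap

Fix a strongly feasible initial basis and a threshold $\delta>0$. Call a pivot *admissible* if its violation is at least $\delta$; leaving arcs are chosen to preserve strong feasibility. The phase ends when no admissible pivot remains. We say that it has *gap* $\beta>1$ if no basis reachable by admissible pivots has a violation strictly between $\delta/\beta$ and $\delta$.

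With $\delta=h$, the network $G(h,2,k)$ has gap $h$ and requires $2^{\Omega(m/h)}$ pivots. We show that no phase with the same gap, and data of polynomially many bits, requires a much larger exponent. We continue to use the perturbed problem.

### 4.1 Cycles with Few Nonbasic Arcs

Pivoting within the union of the tree and a chosen cycle is an idea used by Tarjan [1991]. We need a version that controls the violations.

**Lemma 5.** *At a basis with tree $B$, let $W$ be a simple residual cycle with cost $-\gamma<0$, residual capacity at least $\lambda>0$, and $\nu$ nonbasic arcs. There is a sequence of at most $P$ pivots, each of violation at least $\gamma/(18\nu)$, that lowers the objective by at least $\lambda\gamma/(18\nu)$.*

**Proof.** Run the premultiplier algorithm on $B\cup W$, with all other flows fixed. Its pivots are pivots of the whole problem, with the same violations.

We first show that at most $9\nu$ arcs of $B\cup W$ are ever nonbasic. Flow changes only on the $\nu$ arcs of $W\setminus B$ and on the smallest subtree of $B$ that contains their ends. Cutting this subtree at those ends and at its branch nodes leaves fewer than $4\nu$ paths. Along each path, all arcs undergo the same change of flow in the direction of the path.

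An arc of such a path can therefore reach a bound only if it has the least initial residual capacity on the path in one of the two directions. Two arcs tied for this minimum would reach their bounds together. That is impossible, since deleting both disconnects $B\cup W$, whereas the free arcs form a spanning tree. So at most two arcs of each path ever become nonbasic, which gives the bound $9\nu$.

By Observation 3, all other arcs of $B\cup W$ keep $c^p=0$. As long as the pivots have sent less than $\lambda$ units in total, $W$ remains residual. During this time the algorithm cannot stop, and I1 gives $\gamma\le9\nu\varepsilon$. The next pivot thus has violation at least $\varepsilon/2\ge\gamma/(18\nu)$. End the sequence when the total sent first reaches or exceeds $\lambda$. ■

### 4.2 Complexity Analysis

Assume that the phase has gap $\beta\le m$. We execute it in *blocks*. Each block is a sequence of at most $P$ admissible pivots that lowers the objective as much as any such sequence can. Let $x^0,\dots,x^T$ be the flows at the block boundaries, let $z_i$ be the cost of $x^i$, and let $E_i=z_i-z_{i+1}$. Put
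$$\eta=\frac{\beta}{72m},\qquad L=\lceil\log(2nmCU)\rceil.$$
For $i<j$, the difference $z_i-z_j$ lies between $1/n$ and $mCU$. Since all pivots are admissible,
$$|x^j_e-x^i_e|\le(z_i-z_j)/\delta\quad\text{for every arc }e.\tag{2}$$

The next lemma says that if a block achieves little compared with those that follow it, then many arcs move far from their bounds.

**Lemma 6.** *Let $i<j$ and $E=z_i-z_j\ge36nmE_i$. Then at least $\beta/72$ arcs that are nonbasic at $x^i$ satisfy $|x^j_e-x^i_e|\ge\eta E/\delta$.*

**Proof.** By flow decomposition, $x^j-x^i$ is a sum of at most $m$ flows around simple cycles, each of which agrees in sign with $x^j-x^i$ on every arc. Let cycle $\ell$ carry $\lambda_\ell$ units, have cost $-\gamma_\ell$, and contain $\nu_\ell$ arcs that are nonbasic at $x^i$. Then $1\le\nu_\ell\le n$, the cycle has residual capacity at least $\lambda_\ell$ at $x^i$, and $E=\sum\lambda_\ell\gamma_\ell$.

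Suppose $\gamma_\ell/(18\nu_\ell)>\delta/\beta$. Applying the gap assumption at each successive basis shows that all pivots of Lemma 5 for this cycle are admissible. By the choice of the block, $\lambda_\ell\gamma_\ell\le18nE_i$. Such cycles together contribute at most $E/2$.

The other cycles contribute at least $E/2$ and satisfy $\gamma_\ell\le18\nu_\ell\delta/\beta$. Hence
$$\sum_{e\text{ nonbasic at }x^i}|x^j_e-x^i_e|=\sum_\ell\lambda_\ell\nu_\ell\ge\frac{\beta E}{36\delta}.$$
The terms on the left that are smaller than $\eta E/\delta$ sum to at most $\beta E/(72\delta)$. By (2), each remaining term is at most $E/\delta$, so at least $\beta/72$ terms remain. ■

We now classify stretches of the path by the number of constraints they touch, in the spirit of Kalai and Kleitman [1992]. An interval of indices *uses* one of the $2m$ flow bounds if some $x^i$ in the interval attains it. Let $M(N)$ be the largest number of indices in an interval that uses at most $N$ bounds, with $M(N)=0$ for $N<0$. Let $K=72nm$.

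**Lemma 7.** $M(N)\le KL+(L/\eta)\,M(N-\lceil\beta/72\rceil)$.

**Proof.** Consider an interval $[a,b]$ that uses at most $N$ bounds. We may assume $b\ge a+KL$. Start with $i=a$. If $z_i-z_{i+K}<36nmE_i$, then some $i'$ with $i<i'<i+K$ has $E_{i'}<E_i/2$, and we replace $i$ by $i'$. This can happen at most $L-1$ times. We obtain an index $i$ with
$$i+K\le a+KL,\qquad z_i-z_{i+K}\ge36nmE_i.$$

Group the indices $j\in[i+K,b]$ by the value of $\lfloor\log_{1+\eta}(z_i-z_j)\rfloor$. Each group is an interval. Since $\log(1+\eta)\ge\eta$ and $\eta\le1/72$, there are at most $2+(L-1)/\eta\le L/\eta$ groups.

Let $j$ be the first index of a group, and let $E=z_i-z_j$. By Lemma 6, at least $\beta/72$ bounds attained by $x^i$ have slack at least $\eta E/\delta$ at $x^j$. Within the group the objective falls by less than $\eta E$. By (2), the group uses none of these bounds, although $[a,b]$ uses all of them. Each group therefore has at most $M(N-\lceil\beta/72\rceil)$ indices, and at most $KL$ indices precede the groups. ■

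The recurrence gives $T+1\le M(2m)\le2KL(L/\eta)^{144m/\beta}$. Each block has at most $P=O(nmL)$ pivots, and we obtain the following bound.

**Theorem 5.** *If a scaling phase has gap $\beta$, where $1<\beta\le m$, then some sequence of*
$$O(n^2m^2L^2)\,(72mL/\beta)^{144m/\beta}$$
*admissible pivots completes it. For data of polynomially many bits, this number is $2^{O((m/\beta)\log m)}$.* ■

**Remark.** Theorem 5 asserts that a short execution exists. We do not claim that its blocks can be found in polynomial time.

## 5. Conclusions

The freedom in the scaling pivot rule cannot be used to make it polynomial from every initial basis. The factor $U$ in the bound of Ahuja and Orlin is needed for every implementation, even on planar networks with costs of magnitude at most 4. More generally, a polynomial rule must sometimes enter an arc whose violation is smaller than the maximum by a factor proportional to the length of a longest cycle. In this measure, the premultiplier algorithm is as greedy as a polynomial algorithm can be, up to a constant factor.

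Three questions remain open. As a function of $n$ alone, our bounds on the best ratio differ by a factor $\log n$. We do not know whether a bound like that of Theorem 5 holds for rules of ratio $\beta$ without the gap assumption. Finally, our lower bounds use a chosen initial basis, and it would be useful to extend them to the all-artificial basis.
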